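\documentclass[a4paper,twocolumn,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{appendix}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{fact}{Result}
\theoremstyle{remark}
\newtheorem{note}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\T}{\top}
\newcommand{\0}{\mathbf{0}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\ux}{\mathbf{u}}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\yt}{\widetilde{\mathbf{y}}}
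\newcommand{\Zt}{\widetilde{\mathbf{Z}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\covp}{\boldsymbol{\theta}}
\newcommand{\lin}{\boldsymbol{\lambda}}
\newcommand{\reg}{\boldsymbol{\phi}}
\newcommand{\regc}{\boldsymbol{\psi}}
\newcommand{\pc}{\widetilde{\boldsymbol{\psi}}}
\newcommand{\epsvec}{\boldsymbol{\varepsilon}}
\newcommand{\LR}{\textsc{Lr}}
\newcommand{\LC}{\textsc{Lc}}
\newcommand{\Lasso}{\textsc{Lasso}}
\newcommand{\Spice}{\textsc{Spice}}
\newcommand{\noteend}{$\Diamond$}

\begin{document}

\title{\textbf{A Direct Proof for Prediction via Covariance Fitting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zachariah, Stoica and Sch\"on:
when its hyperparameters are learned by covariance fitting, the best
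linear unbiased predictor is a weighted square-root \Lasso{}
predictor. The proof consists of one derivative and one application of
the Cauchy--Schwarz inequality. It uses no augmented optimization
problem, ridge representation or matrix inversion lemma, and it treats
the unknown mean, the trace constraint and vanishing hyperparameters
together. A supplementary argument gives the converse and covers
singular covariance matrices. We also correct a divergence bound that
accompanies the original theorem.
\end{abstract}

\section{Introduction}

Predicting an output $y$ at an input $\x$ from observed pairs
$(\x_1,y_1),\dots,(\x_n,y_n)$ is a basic task in statistics and signal
processing. Two constructions are widely used:
\begin{enumerate}[1)]
\item A \emph{linear regression} (\LR) predictor weights a set of
  features of $\x$. An example is the square-root \Lasso{}
  \cite{BCW}, whose weights minimize a nonsmooth cost.
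\item A \emph{linear combiner} (\LC) predictor weights the observed
  outputs. An example is the best linear unbiased predictor
  \cite{Cressie}, whose weights depend on the hyperparameters of a
  covariance model.
\end{enumerate}
The main theorem of Zachariah, Stoica and Sch\"on \cite[Result~6]{ZSS}
states that the two examples coincide when the hyperparameters are
learned with a covariance-fitting criterion of the \Spice{} type
\cite{SBL}. Their online algorithm rests on this identity.

For zero-mean data, the connection is due to Rojas, Katselis and
Hjalmarsson \cite{RKH} and to Babu and Stoica \cite{BS}. The simplest
earlier proof that we know is that of Stoica, Zachariah and Li
\cite[Lemmas~2, 3 and App.~C]{SZL}. It represents the fitting criterion
as the minimum of a ridge regression cost, identifies the minimizer
with the linear estimator, and then exchanges the order of minimization
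to eliminate the hyperparameters. The same plan is followed in
\cite{RKH}, in the extension to singular covariance matrices
\cite{MZS}, and in a related theorem on experimental design
\cite[Thm.~3.1]{SP}. The proof in \cite[Apps.~B, C and~E]{ZSS} must in
addition eliminate the mean and remove a trace constraint through a
chain of rescaled problems.

Here we work only at the fitted covariance matrix $\Sig$, and with a
single vector $\av=\Sig^{-1}\yt$, where $\yt$ is the centered data. The
inner product $\av^\T\y$ gives a lower bound on the square-root
\Lasso{} cost, and the first-order condition of the fit says that the
predictor attains this bound. The resulting proof
\begin{itemize}
\item introduces no auxiliary optimization problem,
\item solves no minimization problem in closed form,
\item never divides by a hyperparameter, so that pruned features need
  no special treatment,
\item is the same with and without the trace constraint.
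\end{itemize}

The ingredients are classical. Expressing the predictor through $\av$
is known as dual kriging \cite{Cressie}. The first-order condition is
the necessity half of the equivalence theorem of optimal design
\cite{KW,Puk}, and the derivative behind it is used to construct
algorithms in \cite[Sec.~IV]{SZL}. The lower bound is weak duality, in
the spirit of Elfving \cite{Elf}. For squared sparsity penalties, the
agreement between such optimality conditions is known in multiple
kernel learning \cite{BLJ,Bach}, and it is recorded in
\cite[Thms.~3.2 and 3.3]{SP} after the equivalence has been proved by
elimination. Our contribution is to show that these observations alone
prove the theorem of \cite{ZSS}.

Sections~\ref{sec:lr} and~\ref{sec:lc} define the two predictors.
Section~\ref{sec:fit} states the theorem as Result~\ref{res:main},
followed by two supplements on which its proof does not depend.

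\emph{Notation:} $\col\{\cdot\}$ stacks its arguments into a column,
$\|\cdot\|$ is the Euclidean norm, and
$\|\mathbf{M}\|^2_{\mathbf{W}}=\tr\{\mathbf{M}^\T\mathbf{W}\mathbf{M}\}$.
The $i$th standard basis vector is $\ev_i$, and
$\y=\col\{y_1,\dots,y_n\}$.

\section{Linear regression predictor}
\label{sec:lr}

Let $\reg(\x)=\col\{\ux(\x),\regc(\x)\}$ consist of $u\geq0$ mean
features and $q$ covariance features. Evaluating it at the training
inputs gives the rows of $\Ph=[\U\;\Ps]$. We denote the columns of
$\Ps$ by $\pc_1,\dots,\pc_q$. An \LR{} predictor is
\begin{equation*}
\boxed{\yh(\x)=\reg^\T(\x)\w.}
\end{equation*}
The weighted square-root \Lasso{} selects $\w$ by minimizing
\begin{equation}
V(\w)\triangleq\|\y-\Ph\w\|+\sum_{k=1}^q\varphi_k|w_{u+k}|,
\label{eq:V}
\end{equation}
where $\varphi_k\triangleq\|\pc_k\|/\sqrt{n}$. This is $\sqrt{n}$ times
the cost in \cite[Result~6]{ZSS}.

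\begin{note}
We impose no rank condition on $\Ph$. A zero column of $\Ps$ affects
neither \eqref{eq:V} nor the covariance fit, and it receives weight
zero in \eqref{eq:weights} below. We may therefore delete such columns
and take all $\varphi_k>0$. \noteend
\end{note}

\section{Linear combiner predictor}
\label{sec:lc}

The model in \cite{ZSS} assigns to $\y$ the mean $\U\w_0$, with $\w_0$
unknown, and the covariance matrix
\begin{equation*}
\Sig=\theta_0\I_n+\Ps\Th\Ps^\T,\quad
\Th=\diag(\theta_1,\dots,\theta_q).
\end{equation*}
The hyperparameters $\covp=\col\{\theta_0,\dots,\theta_q\}$ are
nonnegative. The test output has mean $\ux^\T(\x)\w_0$, and its
covariance with $\y$ is $\Ps\Th\regc(\x)$. The optimal \LC{} predictor
is
\begin{equation*}
\boxed{\yh(\x;\covp)=\lin^\T\y,}
\end{equation*}
where $\lin$ gives the least mean-squared error among unbiased
combiners. That is, it solves
\begin{equation}
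\min_{\lin\,:\;\U^\T\lin=\ux(\x)}\;
\lin^\T\Sig\lin-2\lin^\T\Ps\Th\regc(\x).
\label{eq:blup}
\end{equation}
As in \cite{ZSS}, the constraint is assumed to be feasible. We will not
need a formula for $\lin$, only the standard dual kriging form.

\begin{fact}\label{res:dual}
Suppose that $\w_0$ and $\av$ satisfy
\begin{equation}
\y=\U\w_0+\Sig\av,\qquad \U^\T\av=\0.
\label{eq:dual}
\end{equation}
Then $\yh(\x;\covp)=\reg^\T(\x)\wh$, where
\begin{equation}
\wh=\col\{\w_0,\,\Th\Ps^\T\av\},\qquad \y-\Ph\wh=\theta_0\av.
\label{eq:weights}
\end{equation}
\end{fact}

\begin{proof}
Since $\U^\T\av=\0$, the vector $\av$ is a feasible direction in
\eqref{eq:blup}. The derivative along it vanishes at the optimum, so
$\av^\T\Sig\lin=\av^\T\Ps\Th\regc(\x)$. Hence
\begin{equation*}
\lin^\T(\U\w_0+\Sig\av)=\ux^\T(\x)\w_0+\regc^\T(\x)\Th\Ps^\T\av.
\end{equation*}
The residual is $\Sig\av-\Ps\Th\Ps^\T\av=\theta_0\av$.
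\end{proof}

\section{Learning via covariance fitting}
\label{sec:fit}

Let $\yt=\y-\U\w_0\neq\0$ be the centered data and
$\Zt=\yt\yt^\T/\|\yt\|$ its normalized sample covariance matrix. The
learned hyperparameter is
\begin{equation}
\boxed{\covp^\star\in\argmin_{\covp\geq\0,\;\Sig\succ\0}\;
\bigl\|\Zt-\Sig\bigr\|^2_{\Sig^{-1}},}
\label{eq:fit}
\end{equation}
subject to
\begin{equation}
\tr\{\Sig\}=\tr\{\Zt\}.
\label{eq:trace}
\end{equation}
Because $\Zt^2=\yt\yt^\T$, the criterion equals $F-2\|\yt\|$, where
\begin{equation}
F(\w_0,\covp)\triangleq\yt^\T\Sig^{-1}\yt+\tr\{\Sig\}.
\label{eq:F}
\end{equation}
The data are centered by the generalized least-squares mean, which is
the mean that the predictor itself uses. Thus
\begin{equation}
\U^\T\Sig^{-1}\yt=\0\quad\text{at }\covp=\covp^\star.
\label{eq:gls}
\end{equation}
This condition is void when $u=0$.

\begin{note}\label{rem:mean}
The statement in \cite{ZSS} leaves $\w_0$ implicit, and the proof there
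selects it by minimizing $F$ jointly over $(\w_0,\covp)$. That choice
is a special case of ours, since \eqref{eq:gls} is the equation
$\partial F/\partial\w_0=\0$. This remains so under \eqref{eq:trace}.
Indeed, $\covp^\star$ then minimizes the scale-invariant function
\begin{equation*}
2\bigl(\yt^\T\Sig^{-1}\yt\,\tr\{\Sig\}\bigr)^{1/2}
=\min_{s>0}F(\w_0,s\covp),
\end{equation*}
so some $(\w_0,s\covp^\star)$ is a joint minimizer, and \eqref{eq:gls}
does not depend on $s$. An arbitrary $\w_0$ cannot be allowed; see
Appendix~\ref{app:mean}. \noteend
\end{note}

\subsection{Form of the learned predictor}

We can now state the theorem of \cite{ZSS}.

\begin{fact}\label{res:main}
Let $\covp^\star$ be any solution of \eqref{eq:fit}, with or without
the constraint \eqref{eq:trace}, for data centered as in
\eqref{eq:gls}. Then $\yh(\x;\covp^\star)=\reg^\T(\x)\wh$, where
\begin{equation*}
\boxed{\wh\in\argmin_{\w}\;V(\w).}
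\end{equation*}
\end{fact}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Converse and singular covariances}

The criterion and the predictor formula in \cite{ZSS} both contain
$\Sig^{-1}$. If the square-root \Lasso{} interpolates the data, however,
the infimum of the criterion may be approached only as $\Sig$ becomes
singular. Result~\ref{res:dual} does not require an inverse, and under
\eqref{eq:dual} the cost \eqref{eq:F} can also be written without one:
\begin{equation}
F=\av^\T\Sig\av+\tr\{\Sig\}.
\label{eq:Fext}
\end{equation}
This yields the following supplement. Its zero-mean case is proved by
elimination in \cite{MZS}.

\begin{fact}\label{res:singular}
The cost \eqref{eq:Fext} attains its minimum over all
$(\covp,\w_0,\av)$ that satisfy $\covp\geq\0$ and \eqref{eq:dual}. The
weights \eqref{eq:weights} of the minimizing triples are exactly the
minimizers of $V$. A given minimizer $\w$ of $V$ is obtained with
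\begin{equation}
\theta_0=\frac{\|\y-\Ph\w\|}{\sqrt{n}},\quad
\theta_k=\frac{|w_{u+k}|}{\|\pc_k\|}\quad(k\geq1).
\label{eq:theta}
\end{equation}
\end{fact}

\begin{proof}
See Appendix~\ref{app:singular}.
\end{proof}

\begin{note}
If $\y\notin\range(\Ph)$, then \eqref{eq:theta} has $\theta_0>0$ and
gives a joint minimizer of \eqref{eq:F} with $\Sig\succ\0$. After
rescaling it to meet \eqref{eq:trace}, we obtain a pair
$(\w_0,\covp^\star)$ of the kind considered in Result~\ref{res:main}.
\noteend
\end{note}

\subsection{Divergence from a sparse predictor}

The theorem is followed in \cite{ZSS} by a separate bound for the case
$u=0$. Let $\w_\star$ minimize $\|\y-\Ph\w\|$ under a limit on the
number of nonzero weights, and write
\begin{equation*}
\epsvec=\y-\Ph\w_\star,\qquad g(\w)=\sum_{k=1}^q\varphi_k|w_k|.
\end{equation*}
The divergence is $\Delta_\star=\|\Ph(\wh-\w_\star)\|^2/n$. In this
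notation, \cite[Result~7]{ZSS} asserts that the condition
\begin{equation}
\max_k|\pc_k^\T\epsvec|\leq\|\epsvec\|\min_k\varphi_k
\label{eq:hyp}
\end{equation}
implies
\begin{equation}
n\Delta_\star\leq2g(\w_\star)^2+4\|\epsvec\|g(\w_\star).
\label{eq:claimed}
\end{equation}
The first term on the right needs to be changed.

\begin{fact}\label{res:div}
Condition \eqref{eq:hyp} does not imply \eqref{eq:claimed}. It does
imply, for every minimizer $\wh$ of $V$ with residual $\rv=\y-\Ph\wh$,
that
\begin{equation}
n\Delta_\star\leq\bigl(\|\rv\|-\|\epsvec\|\bigr)^2
+4\|\epsvec\|g(\w_\star).
\label{eq:correct}
\end{equation}
When $\|\rv\|\geq\|\epsvec\|$, the first term is at most
$g(\w_\star)^2$ and \eqref{eq:claimed} follows.
\end{fact}

\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

\section{Conclusions}

A covariance fit places all of its trace on the components that are
best aligned with $\av=\Sig^{-1}\yt$. This is the condition for
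equality in an elementary lower bound on the square-root \Lasso{} cost,
and so it identifies the learned \LC{} predictor directly. Starting
instead from the optimality condition of the \Lasso{} gives the
converse, also for singular covariance matrices.

\begin{appendices}

\section{Learned predictor (Result~\ref{res:main})}
\label{app:main}

Evaluate $\Sig$ at $\covp^\star$ and let $\av=\Sig^{-1}\yt\neq\0$. By
\eqref{eq:gls}, Result~\ref{res:dual} applies, so we only have to show
that the weights \eqref{eq:weights} minimize $V$. Put $\varphi_0=1$ and
\begin{equation*}
c_0=\|\av\|,\qquad c_k=|\pc_k^\T\av|/\varphi_k\quad(k\geq1),
\end{equation*}
and let $c>0$ be the largest of $c_0,\dots,c_q$.

The trace of $\Sig$ is the sum of the shares
$m_k=n\varphi_k^2\theta_k$, $0\leq k\leq q$. The rule
$d\Sig^{-1}=-\Sig^{-1}(d\Sig)\Sig^{-1}$ gives
\begin{equation*}
\frac{\partial}{\partial m_k}\,\yt^\T\Sig^{-1}\yt=-\frac{c_k^2}{n}.
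\end{equation*}
If $\theta_k^\star>0$ and $c_k<c$, then moving a small part of $m_k$ to
an index that attains $c$ would lower the criterion, while preserving
the trace, $\covp\geq\0$ and $\Sig\succ\0$. Therefore
\begin{equation}
c_k=c\quad\text{whenever}\quad\theta_k^\star>0.
\label{eq:active}
\end{equation}

Since $\U^\T\av=\0$, the Cauchy--Schwarz inequality gives, for every
$\w$,
\begin{equation*}
\av^\T\y=\av^\T(\y-\Ph\w)+\sum_{k=1}^q w_{u+k}\,\pc_k^\T\av
\leq cV(\w).
\end{equation*}
At $\w=\wh$ the residual is $\theta_0^\star\av$ and
$w_{u+k}=\theta_k^\star\pc_k^\T\av$, by \eqref{eq:weights}. The same
decomposition and \eqref{eq:active} then give
\begin{equation*}
\av^\T\y=\sum_{k=0}^q\theta_k^\star\varphi_k^2c_k^2
=c\sum_{k=0}^q\theta_k^\star\varphi_k^2c_k=cV(\wh).
\end{equation*}
Hence $V(\wh)\leq V(\w)$ for every $\w$. \qed

\section{Converse and singular case (Result~\ref{res:singular})}
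\label{app:singular}

For every feasible triple, the inequality $s^2+t^2\geq2|st|$ and
\eqref{eq:weights} give
\begin{equation}
\begin{split}
F&=\theta_0\bigl(\|\av\|^2+n\bigr)
+\sum_{k=1}^q\theta_k\bigl((\pc_k^\T\av)^2+n\varphi_k^2\bigr)\\
&\geq2\sqrt{n}\,V(\wh).
\end{split}
\label{eq:amgm}
\end{equation}
The cost $V$ has a minimizer, because it is a continuous and coercive
function of $(\U\w_0,w_{u+1},\dots,w_{u+q})$. All the claims therefore
follow once we show that each minimizer $\w$ arises from a feasible
triple, with $\covp$ given by \eqref{eq:theta}, for which
\eqref{eq:amgm} is an equality.

Let $\rv=\y-\Ph\w$. For finite convex functions $f$ and $h$, the
subdifferential of $f(\y-\Ph\w)+h(\w)$ is
$-\Ph^\T\partial f(\rv)+\partial h(\w)$
\cite[Thms.~23.8 and 23.9]{Rock}. Thus $\0\in\partial V(\w)$ provides a
vector $\z$ with $\rv=\|\rv\|\z$, $\U^\T\z=\0$ and
\begin{equation*}
\pc_k^\T\z=\varphi_k\sign(w_{u+k})\quad\text{if }w_{u+k}\neq0.
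\end{equation*}
Take $\av=\sqrt{n}\,\z$, take $\covp$ from \eqref{eq:theta}, and let
$\w_0$ consist of the first $u$ entries of $\w$. Then $\theta_0\av=\rv$
and $\theta_k\pc_k^\T\av=w_{u+k}$, so \eqref{eq:dual} holds and
$\wh=\w$. Moreover, $\|\av\|^2=n$ if $\theta_0>0$, and
$(\pc_k^\T\av)^2=n\varphi_k^2$ if $\theta_k>0$. This gives equality in
\eqref{eq:amgm}. \qed

\section{Role of the centering \eqref{eq:gls}}
\label{app:mean}

Let $n=2$, $\U=\col\{1,1\}$ and $\Ps=\y=\col\{1,-1\}$, and center the
data with $w_0=1$. The eigenvalues of $\Sig$ are $s=\theta_0$ and
$t=\theta_0+2\theta_1$. The constrained fit minimizes $2/s+2/t$ subject
to $s+t=2$, so $\covp^\star=\col\{1,0\}$. By Result~\ref{res:dual},
applied with mean coefficient $0$ and $\av=\y$, the resulting predictor
is identically zero. But $V(\0)=\sqrt2$, whereas $V(\col\{0,1\})=1$.
Result~\ref{res:main} thus fails if \eqref{eq:gls} is omitted.

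\section{Divergence bound (Result~\ref{res:div})}
\label{app:div}

\subsection{Counterexample to \eqref{eq:claimed}}

Let $n\geq25$, $\y=\ev_1+\ev_2$ and
\begin{equation*}
\pc_1=\sqrt{n}\,\ev_2,\qquad\pc_{2,3}=\y\pm\sqrt{n-2}\,\ev_3,
\end{equation*}
so that all $\varphi_k=1$. Allow one nonzero weight. Regression on
$\pc_1$ lowers the squared error by $1$, and regression on either other
column lowers it by $4/n$. Hence $\w_\star=\col\{n^{-1/2},0,0\}$ and
$\epsvec=\ev_1$, and \eqref{eq:hyp} holds.

The first entry of $\y-\Ph\w$ is $1-w_2-w_3$, so $V(\w)\geq1$. Equality
requires $w_1$ and all other entries of the residual to vanish. The
unique minimizer is therefore $\wh=\col\{0,\frac12,\frac12\}$. It gives
$n\Delta_\star=1$, while the right side of \eqref{eq:claimed} is
$2/n+4/\sqrt{n}<1$.

The failure persists with $\Sig\succ\0$. Keep the columns fixed and add
$\delta\ev_4$ to $\y$, for small $\delta>0$. This preserves $\w_\star$
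and \eqref{eq:hyp}, and it forces $\theta_0>0$ in \eqref{eq:theta}. The
coercive cost $V$ changes by at most $\delta$, so its minimizers tend
to the one above as $\delta\to0$.

The gap in \cite[App.~A.2]{ZSS} is a step in which a factor multiplying
$g(\w_\star)-g(\wh)$ is replaced by an upper bound. That difference can
be negative, as it is here.

\subsection{Proof of \eqref{eq:correct}}

We start, as in \cite{ZSS}, from $V(\wh)\leq V(\w_\star)$, which reads
\begin{equation}
0\leq g(\wh)\leq g(\w_\star)+\|\epsvec\|-\|\rv\|.
\label{eq:basic}
\end{equation}
Expanding $\|\rv\|^2$ and using \eqref{eq:hyp} gives
\begin{equation*}
\begin{split}
n\Delta_\star&=\|\rv\|^2-\|\epsvec\|^2+2\epsvec^\T\Ph(\wh-\w_\star)\\
&\leq\|\rv\|^2-\|\epsvec\|^2
+2\|\epsvec\|\bigl(g(\wh)+g(\w_\star)\bigr).
\end{split}
\end{equation*}
Inserting the upper bound \eqref{eq:basic} yields \eqref{eq:correct}.
Finally, \eqref{eq:basic} shows that
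$\|\rv\|-\|\epsvec\|\leq g(\w_\star)$, which proves the last claim.
\qed

\end{appendices}

\end{document}
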